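# A Lower Bound on the Number of Function Evaluations Needed to Match the Edmundson-Madansky Bound under Convex Marginal Returns

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this note, we consider guaranteed upper bounds, computed from function values, on the mean of a non-increasing convex function with convex marginal returns. For $n$ independent components in $[0,1]$ with average variance bounded away from zero, we show that equaling the Edmundson-Madansky bound takes exponentially many evaluations, even when the function is the shortfall of $n$ parallel links. For identically distributed components with variance $\sigma^2>0$, we find the order of the exponent when an excess of $\varepsilon$ times the range of the function is allowed. As $\varepsilon\to0$ with $n\ge\varepsilon^{-3/2}$, it is $\sigma^4\min\{n,\varepsilon^{-2}\}$, up to factors depending only on the common mean. A randomly permuted rule, which is always valid, attains this order on average. In a family of examples where the optimal exponent has order $\sigma^4n$, rules with points and probability weights fixed in advance need order $\sigma^2n$.

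**Keywords:** Edmundson-Madansky Bound, Supermodular Function, Function Evaluations, Stochastic Programming

## 1 Introduction

Guaranteed upper bounds on an expected recourse cost are expensive because each function evaluation requires solving a mathematical program. For $n$ independent random components, the Edmundson-Madansky bound $\mathbf{M_0}$ [10] uses $2^n$ evaluations. Wallace [15] and Birge and Wallace [3] reduced this effort by using the structure of the underlying program. Maggioni and Spinelli [11] give a recent survey.

Donohue and Birge [6] used a property of the function itself. They showed that two evaluations give an upper bound when the function is non-increasing, is convex, and has convex marginal return functions, a property also known as supermodularity. They also reported that, in practice, a single refinement made their bound at least as good as $\mathbf{M_0}$, whatever the value of $n$. This raises the question of how many evaluations are needed to guarantee that quality.

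For general convex functions, Hinrichs, Novak and Woźniakowski [9], building on Elekes [8], showed that a small fixed error already costs a deterministic method exponentially many evaluations. Supermodular functions behave differently. For the uniform distribution on $\{0,1\}^n$, Adamczyk, Ueltzen and Vondrák [1] constructed a distribution on $n^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ points which bounds the mean of every nonnegative submodular function from below with relative error $\varepsilon$. Changing sign gives an upper bound for supermodular functions. Negative results are known for independently sampled points [1], for pairwise independent points [4], and for learning [2]. We know of no earlier result that limits every choice of points for the class in [6].

In this paper, we give such a limit, and we show that for identically distributed components its exponent has the right order. The results are as follows.

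1. For independent components in $[0,1]$ with total variance $V$, no $N$ evaluations of a simple shortfall function certify an upper bound below $V/(4\sqrt{\ln N}+10)-\sqrt V/2$. For the same function, $\mathbf{M_0}\le\sqrt n/4$ (Theorem 2.1).
2. For identically distributed components, and small tolerances $\varepsilon\ge n^{-2/3}$, a randomly permuted rule attains the resulting exponent, up to a factor depending only on the mean (Theorem 3.1 and Corollary 3.1).
3. Rules fixed in advance, such as those in [6], obey a second limit, which can be much stronger (Theorem 2.2 and Example #2).

These limits concern procedures which know only that the function belongs to the class. They do not apply to methods which inspect the underlying network.

## 2 Development of the Lower Bound

Let $X=(X_1,\dots,X_n)$ have independent components with bounded support. After scaling, $X\in C\equiv[0,1]^n$. Let $p_i=E[X_i]$ and $V=\sum_i\operatorname{Var}(X_i)$. We write $u_+=\max\{u,0\}$ and use $|\cdot|$ for the Euclidean norm.

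Let $\mathcal F_n$ be the class of continuous, non-increasing, convex functions $f$ on $C$ with *convex marginal return functions*. This means that $f(x+\delta e_j)-f(x)$ is non-decreasing in $x_i$ for all $i,j$ and $\delta\ge0$. For $i=j$, the condition follows from convexity.

If $B$ has independent components in $\{0,1\}$ with means $p_i$, then
$$\mathbf{M_0}(f)=E[f(B)].$$
The range of $f$ is $R(f)\equiv f(0,\dots,0)-f(1,\dots,1)$.

**Definition:** For a finite set $A\subset C$, the *best upper bound certified by $A$* is
$$U(f,A)\equiv\sup\{E[g(X)]:\ g\in\mathcal F_n,\ g=f\text{ on }A\}.$$

Consider any procedure which evaluates $f$ and always returns a true upper bound when $f\in\mathcal F_n$. If it evaluates $f$ on $A$, it must return at least $U(f,A)$. This remains true if the points are chosen adaptively or at random, or if the values are combined nonlinearly.

The function which we show to be difficult is
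$$\phi(x)\equiv s(x)_+,\qquad s(x)\equiv\sum_{i=1}^n(p_i-x_i).$$
It is the unmet demand when $n$ parallel links with capacities $x_i$ serve a demand equal to their mean total capacity. It belongs to $\mathcal F_n$. Since $E[s(B)]=0$,
$$\mathbf{M_0}(\phi)=\tfrac12E|s(B)|\le\tfrac12\Big(\sum_ip_i(1-p_i)\Big)^{1/2}\le\tfrac14\sqrt n.\tag{1}$$

As in [9], we raise the function outside the convex hull of the evaluation points. The difficulty is to preserve the marginal return property. Negative mixed derivatives can be offset by curvature in the sum of the coordinates, an idea related to Newman's covariance inequality [13]. The first lemma takes this curvature from the kink of $\phi$. Subscripts on $v$, $w$ and $g$ denote partial derivatives.

**Lemma 2.1** *Let $w$ be positive, convex and twice continuously differentiable on $\mathbb R^n$. Suppose that, for some $\gamma\le1$,*
$$|w_i|\le\gamma\quad\text{and}\quad w\,w_{ij}\ge-2(1-\gamma^2)\quad(i\ne j)\tag{2}$$
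*on $C$. Then*
$$g(x)\equiv\max_{-1\le\theta\le1}\Big\{\frac{1+\theta}{2}\,s(x)+\frac{1-\theta^2}{4}\,w(x)\Big\}\tag{3}$$
*belongs to $\mathcal F_n$, and*
$$\max\{\phi,\ s/2+w/4\}\le g\le\phi+w/4.\tag{4}$$

**Proof:** For each $\theta$, the function in braces is convex. Its derivative in $x_i$ is $(1+\theta)((1-\theta)w_i-2)/4\le0$. Hence $g$ is convex and non-increasing on $C$. The lower bounds in (4) come from $\theta=-1,1,0$. The upper bound comes from maximizing the two terms separately.

The unique maximizer $\theta(x)$ is $s/w$, truncated to $[-1,1]$. Thus $g$ is differentiable, and
$$g_i=-\frac{1+\theta}{2}+\frac{1-\theta^2}{4}\,w_i$$
is Lipschitz on $C$. Let $j\neq i$. Where $|s|<w$, we have $\partial\theta/\partial x_j=-(1+\theta w_j)/w$, so
$$\begin{aligned}
2w\,g_{ij}&=(1+\theta w_i)(1+\theta w_j)+\tfrac12(1-\theta^2)\,w\,w_{ij}\\
&\ge(1-|\theta|\gamma)^2-(1-\theta^2)(1-\gamma^2)=(|\theta|-\gamma)^2\ge0.
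\end{aligned}$$
Elsewhere, $g_i$ equals $0$ or $-1$. A Lipschitz function of one variable has derivative zero almost everywhere on each level set. Therefore $g_i$ is non-decreasing along every segment of $C$ in the direction $e_j$. $\square$

We now need a function $w$ which is small on the convex hull of the evaluation points and large at a typical value of $X$. The squared distance to the hull does not give enough control of the mixed derivatives. We modify it using entropy, a familiar smoothing device (see Nesterov [12]), which here appears in the denominator.

Let $a^1,\dots,a^N\in C$. For $\lambda$ in the probability simplex $\Lambda\subset\mathbb R^N$, let
$$z(\lambda)=\sum_m\lambda_ma^m,\qquad H(\lambda)=-\sum_m\lambda_m\ln\lambda_m.$$

**Lemma 2.2** *For $h,\eta>0$, the function*
$$v(x)\equiv\min_{\lambda\in\Lambda}\frac{|x-z(\lambda)|^2+\eta}{\sqrt{h+H(\lambda)}}$$
*is positive, convex and smooth on $\mathbb R^n$. On $C$, it satisfies $|v_i|\le2/\sqrt h$ and $v\,v_{ij}\ge-2-4/h$ for $i\ne j$.*

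**Proof:** Write $r=x-z(\lambda)$, $u=|r|^2+\eta$, $\ell=\sqrt{h+H(\lambda)}$ and $G=u/\ell$. Take $\lambda$ in the relative interior of $\Lambda$. Let dots denote derivatives along a line with direction $(\dot x,\dot\lambda)$, where $\sum_m\dot\lambda_m=0$. Put
$$\alpha=\dot\ell/\ell,\qquad\chi=\Big(\sum_m\dot\lambda_m^2/\lambda_m\Big)^{1/2}.$$
Since $\ddot H=-\chi^2$, we have $\ddot\ell/\ell=-\alpha^2-\chi^2/(2\ell^2)$. Therefore
$$\begin{aligned}
\ell\,\ddot G&=2|\dot r|^2-4\alpha\langle r,\dot r\rangle+3u\alpha^2+\frac{u\chi^2}{2\ell^2}\\
&=2|\dot r-\alpha r|^2+(u+2\eta)\alpha^2+\frac{u\chi^2}{2\ell^2}.
\end{aligned}\tag{5}$$
Thus $G$ is jointly convex, and so $v$ is convex. Also, the Hessian of $G$ in $\lambda$ is positive definite on the directions of $\Lambda$.

The minimum over $\lambda$ is not on the relative boundary. Indeed, on moving from a boundary point toward the center of $\Lambda$, the entropy increases with infinite slope, while $u$ is smooth and positive. By the implicit function theorem, the minimizer is a smooth function of $x$. At this minimizer,
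$$v_i=2r_i/\ell,\qquad\dot x^{T}\nabla^2v\,\dot x=\min_{\dot\lambda}\ddot G.$$
For $x\in C$ we have $|r_i|\le1$, which gives the first inequality.

For $\dot x=e_i-e_j$, the choice $\dot\lambda=0$ gives $\ell\,\dot x^T\nabla^2v\,\dot x\le4$.

For $\dot x=e_i+e_j$, put $y=\dot z+\alpha r$. By the Cauchy-Schwarz inequality,
$$|\dot z_i|=\Big|\sum_m\dot\lambda_m(a_i^m-\tfrac12)\Big|\le\chi/2,$$
and likewise for $j$. Hence $y_i+y_j\le\chi+2|\alpha|$. Since $\dot r-\alpha r=\dot x-y$ and $2|\dot x-y|^2\ge4-4(y_i+y_j)$, equation (5) gives
$$\ell\,\ddot G\ge4+\Big(\frac{u\chi^2}{2\ell^2}-4\chi\Big)+\big(u\alpha^2-8|\alpha|\big)\ge4-\frac{8\ell^2+16}{u}.$$
Subtracting the two cases yields $4\ell\,v_{ij}\ge-(8\ell^2+16)/u$. As $v=u/\ell$ and $\ell^2\ge h$, the second inequality follows. $\square$

**Theorem 2.1** *Let $X$ have independent components in $[0,1]$ with total variance $V$, and let $N\ge2$. Every set $A\subset C$ of at most $N$ points satisfies*
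$$U(\phi,A)\ \ge\ \frac{V}{4\sqrt{\ln N}+10}-\frac{\sqrt V}{2}.\tag{6}$$

**Proof:** Adding points cannot increase $U$, so let $A=\{a^1,\dots,a^N\}$. Let $K$ be its convex hull, and put $L=\ln N$.

Apply Lemma 2.2 with $h=\sqrt{6L}$, and set $w=\sqrt{h/(h+6)}\;v$. Then (2) holds with $\gamma^2=4/(h+6)$, because
$$\frac{h}{h+6}\Big(2+\frac4h\Big)=2\Big(1-\frac4{h+6}\Big).$$
Now let $\eta\to0$. Both $w$ and the function (3) converge uniformly. The limits, again called $w$ and $g$, satisfy (4), and $g\in\mathcal F_n$.

The limit $w$ vanishes on $K$, so $g=\phi$ on $K$ by (4). Further, since $H\le L$,
$$w(x)\ge\Big(\frac{h}{(h+6)(h+L)}\Big)^{1/2}\operatorname{dist}(x,K)^2=\frac{\operatorname{dist}(x,K)^2}{\sqrt L+\sqrt6}.\tag{7}$$

It remains to estimate this distance. Let $\bar x=E[X]$, and let $o$ be the center of $C$. Expanding the square gives
$$\operatorname{dist}(X,K)^2\ge|X-\bar x|^2-2\max_m\langle X-\bar x,\,a^m-\bar x\rangle.$$
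Replacing $a^m-\bar x$ by $a^m-o$ changes the maximum by a term of mean zero. If $X'$ is an independent copy of $X$, Jensen's inequality then bounds the expected maximum by $E[\max_m\langle X-X',a^m-o\rangle]$.

Given the numbers $|X_i-X_i'|$, the signs of these differences are independent and symmetric. Each inner product is then subgaussian with variance parameter at most $|X-X'|^2/4$. The expected maximum of $N$ variables with variance parameter $\beta^2$ is at most $\beta\sqrt{2L}$. Hence
$$E\big[\max_m\langle X-X',a^m-o\rangle\big]\le\tfrac12\sqrt{2L}\;E|X-X'|\le\sqrt{VL}.$$
Using (4), (7) and $E[s(X)]=0$, we obtain
$$U(\phi,A)\ge E[g(X)]\ge\frac{V-2\sqrt{VL}}{4(\sqrt L+\sqrt6)}\ge\frac{V}{4\sqrt L+10}-\frac{\sqrt V}{2}.\qquad\square$$

Combine (1) and (6), and use $V\le n/4$ and $R(\phi)\le n$. For any $\varepsilon\ge0$, a certified bound of at most $\mathbf{M_0}(\phi)+\varepsilon R(\phi)$ then requires
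$$\sqrt{\ln N}\ \ge\ \frac{V}{2\sqrt n+4\varepsilon n}-\frac52.\tag{8}$$
With $\varepsilon=0$ and $V/n$ bounded away from zero, $N$ is exponential in $n$.

Note that $g\ge\phi$, with equality on $A$. Every subgradient of $\phi$ at a point of $A$ is therefore a subgradient of $g$. So the theorem still applies if each evaluation also returns a subgradient, such as a vector of dual prices.

Inequality (8) also applies to the distributions of [1], on taking $X$ uniform on $\{0,1\}^n$ and using the submodular functions $f(0,\dots,0)-f$. Their support cannot be made polynomial in both $n$ and $1/\varepsilon$.

Theorem 2.1 allows the points to depend on the function. The bounds in [6] use the same points and weights for every function, and such bounds face a further obstacle.

**Definition:** A *rule* with $N$ points is a functional $Q(f)=\sum_{m=1}^N\omega_mf(a^m)$, where $a^m\in C$ and $\omega$ is a probability vector. It is *valid* if $Q(f)\ge E[f(X)]$ for all $f\in\mathcal F_n$.

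**Theorem 2.2** *Let $X$ have independent components in $[0,1]$, and let $d=\frac1n\sum_iE[(p_i-X_i)_+]$. Let $\varepsilon\ge0$. If a valid rule with $N\ge2$ points satisfies $Q(f)\le\mathbf{M_0}(f)+\varepsilon R(f)$ for all $f\in\mathcal F_n$, then*
$$\ln N\ \ge\ \frac{d^2}{25\,(n^{-1/2}+2\varepsilon)^2}-\frac32.$$

**Proof:** Let $y^m_i=1$ if $a_i^m<p_i$, and let $y^m_i=0$ otherwise. Let $q$ be the even integer with $2\ln N\le q<2\ln N+2$, so that $N^{1/q}\le\sqrt e$. Define
$$t_m(x)=\sum_iy_i^m(p_i-x_i),\qquad v=\Big(1+\sum_mt_m^q\Big)^{1/q}.$$
The function $v$ is positive, convex and smooth. By Hölder's inequality, $|v_i|\le\sum_m|t_m/v|^{q-1}\le\sqrt e$. Also,
$$v\,v_{ij}=(q-1)\Big(\sum_m(t_m/v)^{q-2}y_i^my_j^m-v_iv_j\Big)\ge-(q-1)e.$$
Put $c=\sqrt{2/(e(q+1))}$. Then $w=cv$ satisfies (2) with $\gamma^2=2/(q+1)$. Let $g$ be given by (3).

Both $s$ and $\sum_i(p_i-x_i)_+$ belong to $\mathcal F_n$. Moreover, $v(a^m)\ge t_m(a^m)=\sum_i(p_i-a_i^m)_+$. By validity and (4),
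$$Q(g)\ge\tfrac12Q(s)+\tfrac14Q(w)\ge\tfrac14\,cnd.$$

By symmetrization, $E[t_m(B)^q]$ is at most the $q$th moment of a sum of $n$ independent random signs. That moment is at most $1\cdot3\cdots(q-1)\,n^{q/2}\le(qn/2)^{q/2}$. Thus
$$E[w(B)]\le c\big(1+\sqrt{eqn/2}\big)\le2\sqrt n,$$
and (1) and (4) give $\mathbf{M_0}(g)\le3\sqrt n/4$.

Finally, $g\ge0$ and $w(0)\le c(1+n\sqrt e)\le2n$, so $R(g)\le g(0)\le3n/2$. The hypothesis on $Q$ now gives $cd\le3(n^{-1/2}+2\varepsilon)$. Since $c^{-2}<e(\ln N+3/2)$ and $9e<25$, the result follows. $\square$

## 3 Development of the Upper Bound

In this section, the components are independent copies of one fixed random variable in $[0,1]$, with mean $p$ and variance $\sigma^2>0$. Let
$$\sigma_0^2=p(1-p),\qquad\Delta=\frac{\sigma_0}{\sqrt n}+p\varepsilon,$$
$$D(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p},\qquad I=E[D(X_1)].$$
The inequality $\ln y\le y-1$ gives $D(x)\le(x-p)^2/\sigma_0^2$, and so $I\le\sigma^2/\sigma_0^2$. The terms $O(\cdot)$ and $o(\cdot)$ below may depend on the distribution of $X_1$, but not on $n$ or $f$.

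The construction combines two known devices. The first is to make components perfectly correlated, as in Tchen [14] and in [6], but only within blocks. The second is to cover typical points of a cube by the convex hull of random vertices, as in Dyer, Füredi and McDiarmid [7]. Each device contributes a factor of order $\sigma^2$ to the exponent. To obtain both factors, the vertices used for a point must have nearly the same coordinate sum as that point.

For a permutation $\tau$ of the coordinates, let $Q_\tau$ be the rule obtained by applying $\tau$ to every point of $Q$.

**Theorem 3.1** *Let $X$ be as above. For all sufficiently small $\varepsilon>0$ and all $n\ge\varepsilon^{-3/2}$, there is a rule $Q$ such that every $Q_\tau$ is valid and, for uniformly random $\tau$,*
$$E_\tau[Q_\tau(f)]\le\mathbf{M_0}(f)+\varepsilon R(f)\qquad\text{for all }f\in\mathcal F_n.$$
*Its number $N$ of points satisfies $\ln N\le(\frac98+o(1))\,\sigma^2I/\Delta^2$ as $\varepsilon\to0$.*

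**Proof:** Let $k=\min\{n,\lceil9\sigma^2/(8\Delta^2)\rceil\}$. Since $n\ge\sigma_0^2/\Delta^2$ and $\sigma\le\sigma_0$, we have $k\ge\sigma^2/\Delta^2$. Also $\Delta\le2\varepsilon^{3/4}$. Hence $k\to\infty$ and
$$k^{-3/4}=O(\varepsilon^{9/8})=o(\varepsilon).\tag{9}$$

*Forming the blocks.* Divide the coordinates into $k$ blocks, with sizes $b_l\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$. If $\theta$ is the fractional part of $n/k$, these sizes have variance $\theta(1-\theta)\le(1+\theta)^2/8$. Thus
$$b_l\le\frac{2n}{k},\qquad\sum_lb_l^2\le\frac{9n^2}{8k}.\tag{10}$$
For $z\in[0,1]^k$, let $\hat z\in C$ take the value $z_l$ throughout block $l$.

Let $J=\lceil k^{1/4}\rceil$. Round $X_1$ at random to a neighboring multiple of $1/J$, preserving its conditional mean. Let $Z=(Z_1,\dots,Z_k)$ consist of independent copies of the result. Then $E[Z_l]=p$ and $\operatorname{Var}(Z_l)\le\sigma^2+1/(4J^2)$. We claim that
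$$E[f(X)]\le E[f(\hat Z)]\qquad\text{for all }f\in\mathcal F_n.\tag{11}$$
Rounding all $n$ components independently cannot lower the expectation, by Jensen's inequality. Next, suppose that two groups of coordinates carry the values $\xi$ and $\xi'$, and hold the other coordinates fixed. The marginal return property gives
$$f(\xi,\xi')+f(\xi',\xi)\le f(\xi,\xi)+f(\xi',\xi').$$
If $\xi$ and $\xi'$ are independent and identically distributed, merging the two groups therefore cannot lower the expectation. Repeated merging proves (11).

*Choosing the points.* Given a grid point $z$, sort the indices $l$ into classes according to the pair $(b_l,z_l)$. There are at most $2(J+1)$ classes. To a class of $\nu$ indices with $z_l=\zeta$, assign the number $q=(\lfloor\nu\zeta\rfloor-1)_+$.

Let $T(z)$ be the set of $y\in\{0,1\}^k$ with exactly the assigned number of ones in each class. Since $0\le\nu\zeta-q\le2$,
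$$\Big|\sum_lb_l(z_l-y_l)\Big|\le\frac{8(J+1)n}{k}=O(nk^{-3/4})\qquad\text{for }y\in T(z).\tag{12}$$

A binomial variable with parameters $(\nu,p)$ equals $q$ with probability at least $e^{-\nu D(q/\nu)}/(\nu+1)$. This follows by comparison with the binomial law with parameters $(\nu,q/\nu)$, for which $q$ is a mode.

In classes with $\nu\ge\sqrt k$, we have $|q/\nu-\zeta|\le2/\sqrt k$. The other classes contain $o(k)$ indices in all. The function $D$ is bounded and uniformly continuous, and $(k+1)^{2(J+1)}=e^{o(k)}$. Hence a vector of $k$ independent Bernoulli$(p)$ variables lies in $T(z)$ with probability at least
$$\exp\Big(-\sum_lD(z_l)-o(k)\Big),$$
uniformly in $z$.

Call $z$ *typical* if $\sum_lD(z_l)\le kE[D(Z_1)]+k^{7/8}$. By Chebyshev's inequality, $Z$ is typical except with probability $O(k^{-3/4})$. Since $E[D(Z_1)]\to I$, there is a number $\beta=e^{-kI-o(k)}$ such that $T(z)$ has probability at least $\beta$ for every typical $z$.

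Draw $k^3$ batches, each containing $\lceil k^2/\beta\rceil$ independent Bernoulli$(p)$ vectors. Call $z$ *covered* if some convex combination of the drawn vectors lying in $T(z)$ is at most $z$ in every coordinate.

Fix a typical $z$. Except with probability at most $k^3e^{-k^2}$, every batch meets $T(z)$. Given this event, the first members of $T(z)$ in the batches are independent and uniform on $T(z)$. Let $\bar y$ be their average. If the class of $l$ has $q=0$, then $\bar y_l=0$. Otherwise $\bar y_l$ has mean $q/\nu\le z_l-1/k$, and Hoeffding's inequality gives $P(\bar y_l>z_l)\le e^{-2k}$.

So a typical $z$ fails to be covered with probability at most $k^3e^{-k^2}+ke^{-2k}$. By averaging, we can fix a draw for which $Z$ is covered except with probability $O(k^{-3/4})$.

If $Z$ is covered, choose $Y$ among the drawn vectors in $T(Z)$, using the weights of a covering combination. Otherwise put $Y=0$. Define
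$$Q(f)=E[f(\hat Y)].$$
This rule has at most $1+k^3\lceil k^2/\beta\rceil=e^{kI+o(k)}$ points, as required.

In all cases $E[Y\mid Z]\le Z$. Monotonicity and convexity give $f(\hat Z)\le E[f(\hat Y)\mid Z]$, so $Q$ is valid by (11). Each $Q_\tau$ is also valid, because permutations preserve both $\mathcal F_n$ and the law of $X$.

*Comparing with $\mathbf{M_0}$.* Let $S=\sum_lb_lY_l$, $S'=\sum_lb_lZ_l$ and $S_0=\sum_iB_i$. By (12) and the choice of the draw,
$$E|S-S'|=O(nk^{-3/4}).\tag{13}$$
Let $\psi(j)$ be the average of $f$ over the vertices of $C$ with $j$ ones. Then
$$E_\tau[Q_\tau(f)]=E[\psi(S)],\qquad\mathbf{M_0}(f)=E[\psi(S_0)].$$
The sequence $\psi$ is non-increasing. Its second differences are averages of mixed second differences of $f$, so they are nonnegative. Consequently,
$$\psi(j)=\psi(n)+\sum_{t=1}^nc_t(t-j)_+,\qquad c_t\ge0,\qquad\sum_{t=1}^nt\,c_t=R(f).$$
It therefore suffices to show that
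$$E[(t-S)_+]-E[(t-S_0)_+]\le\varepsilon t\qquad(t=1,\dots,n).\tag{14}$$

If $t\le np/2$, the left side is at most
$$t\,P(S<np/2)\le t\,P(|S-S'|\ge np/4)+t\,P(|S'-np|\ge np/4).$$
This is $t\cdot O(k^{-3/4})$, by (10), (13) and the inequalities of Markov and Chebyshev. So (14) follows from (9).

For $t>np/2$, we use the following form of the central limit theorem [5, Chapter 3]. Let $W$ be a sum of independent variables $\xi_l$, and let $W^*$ be normal with the same mean and variance. For every 1-Lipschitz function $u$,
$$|E[u(W)]-E[u(W^*)]|\le\frac{3\sum_lE|\xi_l-E\xi_l|^3}{\operatorname{Var}(W)}.$$
The right side is at most $6n/k$ for $W=S'$, and at most $3$ for $W=S_0$.

Both sums have mean $np$. Let $\rho$ and $\rho_0=\sigma_0\sqrt n$ be their standard deviations. If $k=n$, then $\rho\le\rho_0$. Otherwise $k\ge9\sigma^2/(8\Delta^2)$, and (10) gives
$$\rho\le n\sqrt{\frac9{8k}}\Big(\sigma+\frac1{2J}\Big)\le\rho_0+np\varepsilon+O(nk^{-3/4}).$$
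For normal $W^*$ with fixed mean, the derivative of $E[(t-W^*)_+]$ with respect to the standard deviation lies in $[0,1/\sqrt{2\pi}]$. Together with (13), this bounds the left side of (14) by
$$\frac{np\varepsilon}{\sqrt{2\pi}}+O(nk^{-3/4})\le t\big(0.8\,\varepsilon+O(k^{-3/4})\big).$$
Again (14) follows from (9). $\square$

Let $N(n,\varepsilon)$ be the least $N\ge2$ such that every $f\in\mathcal F_n$ has a set $A$ of at most $N$ points with $U(f,A)\le\mathbf{M_0}(f)+\varepsilon R(f)$.

**Corollary 3.1** *Let the components be independent, with a fixed common distribution on $[0,1]$ of variance $\sigma^2>0$. As $\varepsilon\to0$, uniformly in $n\ge\varepsilon^{-3/2}$,*
$$\Big(\frac1{16}-o(1)\Big)\frac{\sigma^4}{\Delta^2}\ \le\ \ln N(n,\varepsilon)\ \le\ \Big(\frac{9}{8\sigma_0^2}+o(1)\Big)\frac{\sigma^4}{\Delta^2}.$$

**Proof:** Here $V=n\sigma^2$ and $R(\phi)=np$. From (1), (6) and $\sigma\le\sigma_0$, we obtain
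$$\frac{\sigma^2}{4\sqrt{\ln N(n,\varepsilon)}+10}\le\Delta.$$
Since $\Delta\to0$, this gives the first inequality.

For the second, fix $f$ and choose $\tau$ with $Q_\tau(f)\le\mathbf{M_0}(f)+\varepsilon R(f)$. By validity, the set $A$ of points of $Q_\tau$ satisfies $U(f,A)\le Q_\tau(f)$. Now use $I\le\sigma^2/\sigma_0^2$. $\square$

Note that $\Delta^{-2}$ equals $\min\{n,\varepsilon^{-2}\}$ up to factors depending only on $p$. The first inequality allows the points to be chosen with full knowledge of $f$. The rule of Theorem 3.1 reaches the same order on average without looking at $f$ before choosing its points.

## 4 Example Functions

We give two examples. The first compares the bounds on a network of parallel links. The second shows that the random permutation in Theorem 3.1 cannot be removed. In both, $\varepsilon=n^{-2/3}$ and $n\to\infty$.

**Example #1:** Let $\phi(x)=(n/2-\sum_ix_i)_+$, with independent capacities uniform on $[0,1]$. The two-point bound of [6], its refinement at the midpoints, and the Edmundson-Madansky bound satisfy
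$$\mathbf{HL_0}=n/4,\qquad\mathbf{HL_1}=n/8,\qquad\mathbf{M_0}\le\sqrt n/4.$$
Thus $\mathbf{HL_1}$ is worse than $\mathbf{M_0}$ for $n>4$. By Theorem 2.1, any bound certified by polynomially many evaluations is still of order at least $n/\sqrt{\ln n}$.

Here $\sigma^2=1/12$ and $I=\ln2-1/2$. Corollary 3.1 and Theorem 3.1 give, for large $n$,
$$e^{0.0017\,n}\le N(n,n^{-2/3})\le e^{0.073\,n}.$$
So exponentially many evaluations are necessary, but $1.076^n$ suffice at this tolerance, in place of $2^n$.

**Example #2:** Fix an odd number $b\ge3$, and let $n$ be a multiple of $b$. Toss $b$ fair coins and record which of four cases occurs: no heads, a nonzero minority of heads, a majority short of all heads, or all heads. Let each $X_i$ be an independent copy of the expected fraction of heads given this record. Then $X_i$ takes four values, including $0$ and $1$, and $p=1/2$.

Let $W$ be a sum of $b$ independent random signs. Since $E[W^2]=b$ and $E[W^4]\le3b^2$, Hölder's inequality gives $E|W|\ge\sqrt{b/3}$. The record determines whether heads are in the majority, so
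$$d=\frac{E|W|}{4b}\ge\frac1{\sqrt{48b}},\qquad\frac1{12b}\le4d^2\le\sigma^2\le\frac1{4b}.$$

Divide the coordinates of $B$ into blocks of size $b$, and let $Y$ be the conditional mean of $B$ given the record of each block. The rule $Q(f)=E[f(Y)]$ has $4^{n/b}$ points. It is valid by the merging argument for (11), and $Q(f)\le\mathbf{M_0}(f)$ by Jensen's inequality.

Let $N_{\rm fixed}$ be the least number of points in a valid rule with $Q(f)\le\mathbf{M_0}(f)+\varepsilon R(f)$ for all $f\in\mathcal F_n$. This construction and Theorem 2.2 give
$$(1-o(1))\frac{n}{1200\,b}\le\ln N_{\rm fixed}\le\frac{n\ln4}{b},$$
while Corollary 3.1 gives
$$(1-o(1))\frac{n}{576\,b^2}\le\ln N(n,\varepsilon)\le(1+o(1))\frac{9n}{8\,b^2}.$$
The exponent therefore has order $\sigma^2n$ for fixed rules and order $\sigma^4n$ for randomly permuted rules. The ratio of the two grows without bound with $b$.

## 5 Conclusion

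Convex marginal return functions allow an upper bound from two evaluations, but they do not allow the quality of the Edmundson-Madansky bound to be guaranteed cheaply. For independent components with average variance bounded away from zero, this takes exponentially many evaluations under any scheme of refinement which is valid for the whole class. The constants are small, so the result is compatible with the good performance reported in [6] on practical problems.

For identically distributed components and small tolerances $\varepsilon\ge n^{-2/3}$, the optimal exponent has order $\sigma^4\min\{n,\varepsilon^{-2}\}$. We have not determined the best constant, its dependence on a mean near an end of the interval, or the optimal exponent when no tolerance is allowed.
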